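# Communication Limits of Federated Disparity Audits without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot federated audit estimates a population-level disparity from summaries that silos release without coordinating. For the squared Wasserstein–Fréchet disparity, a recent quantile-sketch protocol guarantees additive error $\varepsilon$ with $O(m/\varepsilon)$ scalars per silo, where $m$ is the number of sensitive groups. We ask how far any protocol can reduce this cost when silos may randomize but share no random seed. We assume public mixing weights and local score densities bounded above and away from zero on $[0,1]$. For fixed $m$ and a fixed number $d\ge3$ of silos, the optimal message length is $\varepsilon^{-1/2+1/(4d)}$ bits, up to logarithmic factors. The accuracy exponent therefore grows with every additional silo. It equals $2/5$ for two silos, and also for every fixed $d$ if a seed is shared. For fixed $d$ and sufficiently small fixed $\varepsilon$, the optimal dependence on the number of groups is $\Theta(m^{1-1/d})$. The lower bounds hold for arbitrary encoders. They use score laws whose pooled quantiles depend on a parity of all silos' data. For the accuracy exponent, the transport matching between groups is also hidden from every silo.

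## 1 Introduction

A scoring rule is often used by many institutions, each of which keeps its own records. An auditor who wants to compare scores across demographic groups must then work from summaries. The simplest arrangement asks each institution, or silo, to release one summary, with no prior exchange with the auditor or the other silos.

Anonymous (n.d.) gives such a protocol for the Wasserstein–Fréchet disparity $U_2$. Each of $d$ silos releases a count and $k$ quantiles for each of $m$ groups, and the discretization error is $O(1/k)$. Error $\varepsilon$ is thus guaranteed by $O(m/\varepsilon)$ scalars per silo. That paper gives no lower bound.

We keep this communication pattern but allow arbitrary encodings and private randomization. Under density bounds and with public weights, we find the optimal exponent of $1/\varepsilon$ for fixed $m$, and the optimal exponent of $m$ for small fixed $\varepsilon$. Both depend on the number of silos. For fixed $m$ and $d\ge3$, the best error attainable with $B$ bits per silo is $B^{-4d/(2d-1)}$, up to logarithmic factors.

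### 1.1 Why uncoordinated audits are costly

The quantiles of a mixture are a nonlinear function of its components. This creates two obstacles.

**Pooling.** The shape of a group's pooled quantile function over a short score interval depends jointly on all $d$ silos. It can depend on the parity of $d$ bits, one from each silo.

**Alignment.** The disparity compares scores of different groups that have the same pooled rank. Pooled ranks depend on the other silos' data, so a silo does not know which of its score intervals will be compared.

A heuristic count predicts the answer. Accuracy $\varepsilon$ requires about $k=\varepsilon^{-1/2}$ score intervals. Suppose each silo reports a random fraction $p$ of them. An interval is reported by all silos with probability $p^d$, and a matched pair of intervals with probability $p^{2d}$. Seeing one matched pair requires $kp^{2d}\gtrsim1$, so each silo reports
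$$kp\gtrsim k^{1-1/(2d)}=\varepsilon^{-1/2+1/(4d)}$$
intervals. Our main task is to prove that no other encoding does better.

### 1.2 Relation to prior work

For separately summarized laws with Lipschitz quantile functions, Akbari et al. (2026) obtain $O(k^{-2})$ error in $W_2^2$ from $k$ centroids. Vauthier et al. (2026) use cdf representations to compute sliced Wasserstein distances in federated settings. Gopalan et al. (2025) find the exponent $2/5$ for two-party estimation of $\mathbb E|X-Y|$. Our $\varepsilon^{-2/5}$ lower bound uses the same Gap-Hamming scaling. The larger exponents for $d\ge3$ require a multiparty argument.

The absence of shared randomness costs order $\sqrt n$ bits for two-party equality (Newman & Szegedy, 1996; Babai & Kimmel, 1997). Multiparty versions of this question are studied by Fischer et al. (2016) and Montealegre et al. (2026). Closest to our pooling argument, Gavinsky et al. (2013) prove that $d$-party Gap-Parity needs $\Omega(n^{1-2/d})$ bits, or qubits, per player. We borrow their successive choice of poorly encoded coordinates. To reach $n^{1-1/d}$ for classical messages, we add a variational step based on the convex-envelope view of strong data processing (Anantharam et al., 2013).

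Closest to our alignment argument, Gavinsky (2016) bounds the information about noisy products of cyclically shifted strings. We use his hidden-shift idea, with a short martingale proof for noncyclic shifts that needs no noise. Our protocol combines multilevel sampling (Giles, 2008) with inverse-probability weighting (Horvitz & Thompson, 1952).

### 1.3 Contributions

We obtain three results in the model of Section 2.

**The optimal accuracy exponent.** For fixed $m$ and $d\ge3$, we prove upper and lower bounds of order $\varepsilon^{-1/2+1/(4d)}$ that agree up to logarithmic factors.

**The optimal dependence on the number of groups.** For fixed $d$ and sufficiently small fixed $\varepsilon$, the cost is $\Theta(m^{1-1/d})$. When $d$ is larger than order $\varepsilon^{-1/2}$, the exponent saturates at $1-\Theta(\sqrt\varepsilon)$.

**The source of the dependence on $d$.** For fixed $d$ and $m$, accuracy exponent $2/5$ suffices if a seed is shared. It also suffices, without a seed, for the Cramér companion metric of Anonymous (n.d.).

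Table 1: **Cost per silo for fixed $d$ and $m$**, omitting logarithmic factors.

| Audit | Upper bound | Lower bound |
|---|---|---|
| $U_2$, quantile sketch | $\varepsilon^{-1}$ | |
| $U_2$, no shared seed, $d\ge3$ | $\varepsilon^{-1/2+1/(4d)}$ | $\varepsilon^{-1/2+1/(4d)}$ |
| $U_2$, shared seed or $d=2$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-2/5}$ |
| Cramér metric, no shared seed | $\varepsilon^{-2/5}$ | |

**Organization.** Section 2 states the model and the main theorems. Section 3 gives the protocol, Section 4 the ingredients of the lower bounds, and Section 5 the limitations. Proofs are in the appendices.

## 2 Audit target and communication model

### 2.1 Score laws and disparity

Let $d,m\ge2$. Silo $j\in[d]$ holds a score cdf $F_{j,s}$ for each group $s\in[m]$. The group proportions $\alpha_s>0$ and the silo weights $\pi_{j|s}$ within each group are public. The pooled cdf of group $s$ is $F_s=\sum_j\pi_{j|s}F_{j,s}$, with quantile function $Q_s$. Write $\bar Q=\sum_s\alpha_sQ_s$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. The target is
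$$U_2=\sum_s\alpha_s\|Q_s-\bar Q\|^2=\sum_{s<t}\alpha_s\alpha_t\|Q_s-Q_t\|^2. \tag{1}$$

Fix $\kappa\ge2$. An input is *regular* if every $F_{j,s}$ has a continuous density on $[0,1]$ with values in $[1/\kappa,\kappa]$. Then $F_s$, $Q_s$ and $\bar Q$ are $\kappa$-Lipschitz.

### 2.2 One-shot protocols

**Definition 2.1** (Optimal message length). *In a $B$-bit protocol, each silo sends one of at most $2^B$ messages, computed from its own cdfs and private randomness. The protocol has accuracy $\varepsilon$ if, on every regular input, the server's output is within $\varepsilon$ of $U_2$ with probability at least $2/3$. Let $B^*(d,m,\varepsilon)$ be the least $B$ for which such a protocol exists for every choice of weights. Define $B^*_{\rm sh}$ likewise when all parties also share a random seed independent of the input.*

### 2.3 Optimal communication

Let
$$\theta_d=\max\Big\{\frac25,\ \frac12-\frac1{4d}\Big\}.$$
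The second term is the larger exactly when $d\ge3$.

**Theorem 2.2** (Dependence on accuracy). *For $d,m\ge2$ and $\varepsilon\le\varepsilon_0(d)$,*
$$c_d\,\varepsilon^{-\theta_d}\le B^*(d,m,\varepsilon)\le C_{d,m,\kappa}\,\varepsilon^{-\theta_d}\log^3(1/\varepsilon).$$
*The same bounds hold for $B^*_{\rm sh}$ with $2/5$ in place of $\theta_d$.*

**Theorem 2.3** (Dependence on the number of groups). *Let $d\ge2$, $\varepsilon\le2^{-32}$, and*
$$r_-=\min\{d,\lfloor2^{-15}\varepsilon^{-1/2}\rfloor\},\qquad r_+=\min\{d,\lceil\kappa\varepsilon^{-1/2}\rceil\}.$$
*For all $m\ge2$,*
$$c_d\,(m/\sqrt\varepsilon)^{1-1/r_-}\le B^*(d,m,\varepsilon)\le C_{d,\varepsilon,\kappa}\,m^{1-1/r_+}.$$
*In particular, $B^*=\Theta(m^{1-1/d})$ for fixed $d$ and fixed $\varepsilon\le2^{-30}d^{-2}$. If $d\ge5$, then also*
$$B^*(d,m,\varepsilon)\le C_{d,\kappa}\,m^{1-1/d}\varepsilon^{-\theta_d}\log^3(1/\varepsilon). \tag{2}$$

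**Role of the assumptions.** The lower bounds use equal weights and continuous densities in $[1/2,2]$, so they hold under the regularity conditions of the quantile-sketch analysis. They also apply when silos see independent samples of any prescribed size, because a silo that knows its laws can draw the samples privately. Finally, they apply to estimating the diagnostics $V_{\rm mix}$, $V_{\rm bar}$ and $R$ of Anonymous (n.d.) simultaneously within $\varepsilon/3$, since these sum to $U_2$.

## 3 Federated audit from sampled cells

### 3.1 Multiscale approximation

Let $Z$ be the population score. Since $Q_s(u)=\int_0^1\mathbf 1\{F_s(x)<u\}\,dx$,
$$U_2=\mathbb EZ^2-\|\bar Q\|^2=\mathbb EZ^2-1+\Gamma,\qquad \Gamma=\sum_{s,t}\alpha_s\alpha_t\iint\max\{F_s(x),F_t(y)\}\,dx\,dy.$$
Each silo sends its additive contribution to $\mathbb EZ^2$ to precision $\varepsilon/(4d)$. It remains to estimate $\Gamma$.

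Let $K=2^L$ be the least power of two with $6\kappa^3K^{-2}\le\varepsilon/4$. On each of $K$ equal score intervals, silo $j$ replaces $F_{j,s}$ by its mean, rounded down to a multiple of $K^{-2}$. Call the result $\tilde F_{j,s}$, and put $\tilde F_s=\sum_j\pi_{j|s}\tilde F_{j,s}$.

For a power of two $k\le K$, a *cell* $\omega=(s,i)$ at level $k$ consists of a group $s$ and the interval $((i-1)/k,i/k]$. Let $v_\omega$ be the mean of $\tilde F_s$ on that interval, and let $v_\omega^\pm$ be its means on the two halves. Writing $\omega'=(t,i')$, define
$$\Gamma_k=\sum_{\omega,\omega'}\frac{\alpha_s\alpha_t}{k^2}\max(v_\omega,v_{\omega'}),$$
$$\Psi_{\omega\omega'}=\frac{\alpha_s\alpha_t}{k^2}\Big[\frac14\sum_{e,e'\in\{+,-\}}\max(v_\omega^e,v_{\omega'}^{e'})-\mathbf 1\{k>1\}\max(v_\omega,v_{\omega'})\Big].$$
Let $\Delta_k=\sum_{\omega,\omega'}\Psi_{\omega\omega'}$. By telescoping, $\Gamma_K=\Delta_1+\Delta_2+\Delta_4+\dots+\Delta_{K/2}$.

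**Proposition 3.1** (Sparse increments). *On regular inputs, $|\Gamma-\Gamma_K|\le6\kappa^3K^{-2}$. At each level $k<K$, $|\Psi_{\omega\omega'}|\le2\kappa\alpha_s\alpha_tk^{-3}$. For each $\omega$ and each group $t$, at most $5\kappa^2$ cells $\omega'$ of group $t$ have $\Psi_{\omega\omega'}\ne0$.*

### 3.2 One-shot protocol

For a sufficiently large constant $A=A(\kappa)$, set
$$N_k=AL\big(\varepsilon^{-2}k^{-4}+\varepsilon^{-1}k^{-3/2}\big).$$
At level $k$, let $b=\lceil\log_2(mk)\rceil$. Let $p_\omega$ be $\min(1,N_k\alpha_s/k)^{1/d}$, rounded up to a multiple of $2^{-b}$.

Each silo selects cell $\omega$ with probability $p_\omega$, using the value at $\omega$ of a private random polynomial of degree at most three over $\mathbb F_{2^b}$. Its selections are thus four-wise independent. It uses a fresh polynomial at each level. It sends the polynomial and, for each selected cell, the two half-interval means of $\tilde F_{j,s}$. Each mean takes $O(L)$ bits.

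Let $\xi_\omega$ indicate that all silos selected $\omega$, and let $\rho_\omega=\mathbb E\xi_\omega=p_\omega^d$. The server estimates $\Gamma$ by the sum over levels of
$$\widehat\Delta_k=\sum_{\omega\ne\omega'}\frac{\xi_\omega\xi_{\omega'}}{\rho_\omega\rho_{\omega'}}\Psi_{\omega\omega'}+\sum_\omega\frac{\xi_\omega}{\rho_\omega}\Psi_{\omega\omega}.$$

### 3.3 Communication guarantee

**Proposition 3.2** (Accuracy and cost). *After truncation of unusually long messages, this protocol has accuracy $\varepsilon$ and uses at most*
$$C_{d,\kappa}\,L\Big[\log(mK)+\sum_{k}\min\big\{mk,\ (mk)^{1-1/d}N_k^{1/d}\big\}\Big] \tag{3}$$
*bits per silo, where $k$ runs over $1,2,4,\dots,K/2$. With a shared seed, the exponents in (3) may be evaluated at $d=1$.*

The Cramér metric $H_2=\sum_s\alpha_s\|F_s-\sum_t\alpha_tF_t\|^2$ is quadratic in the local cdfs, so only pairs of silos need to select the same cell.

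**Proposition 3.3** (Cramér companion metric). *For fixed $d,m,\kappa$, accuracy $\varepsilon$ for $H_2$ is attainable with $O(\varepsilon^{-2/5}\log^3(1/\varepsilon))$ bits per silo and no shared seed.*

## 4 Lower bounds for uncoordinated audits

Information is measured in nats, $D$ denotes relative entropy, and products of sign vectors are coordinatewise.

### 4.1 Hiding a parity

Suppose that $r\ge2$ players each hold one row of a matrix in $\{\pm1\}^{r\times n}$. Player $j$ sends a finite message $M_j$ using private randomness. Say that the players *reveal at most $a$* if $I(X_j;M_j)\le a$ for each $j$ when the row $X_j$ is uniform. For $z\in\{\pm1\}^n$, let $X^z$ be uniform among matrices whose column products equal $z$.

**Proposition 4.1** (Parity hiding). *Suppose the players reveal at most $a>0$. Let $\eta\in(0,1)$ and $n\ge\eta^{-2}$. There is a law $P_*$ with the following property. For every $z$, some random matrix $\tilde X^z$ differs from $X^z$ in at most $5\eta n$ columns on average, and the law $P_z$ of the messages on input $\tilde X^z$ satisfies*
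$$D(P_z\|P_*)\le\frac{2n}{\eta}\Big(\frac{2a}{\eta n}\Big)^r.$$

The law of $\tilde X^z$ depends on the encoders. This is necessary: a single input distribution that was hard for all encoders would remain hard with a shared seed.

**Corollary 4.2** (Estimating a parity-sensitive statistic). *For $r\ge2$ and $g\in(0,1]$, there are $c,n_0>0$ such that the following holds for $n\ge n_0$. Suppose that $f$ changes by at most $1/n$ when one column changes, and that $|\mathbb Ef(X^z)-\mathbb Ef(X^{z'})|\ge g$ for some $z,z'$. If the players reveal at most $a$, and on every matrix the server estimates $f$ within $g/4$ with probability at least $0.6$, then $a\ge c\,n^{1-1/r}$.*

### 4.2 Hiding an alignment

**Proposition 4.3** (Information across shifts). *Let $x\in\{\pm1\}^n$ and $y\in\{\pm1\}^{3n}$ be independent and uniform. Let $M$ take at most $2^B$ values, where $B\ge1$. With $V^\tau=(x_iy_{i+\tau})_{i\le n}$,*
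$$\sum_{\tau=0}^{2n}I(V^\tau;M)\le40(B+\ln n)^2.$$

### 4.3 Encoding parities in score laws

**Proposition 4.4** (A parity cell). *For each $r\ge2$, there are cdfs $G_b$ on $[0,1]$, affine in $b\in[-2,2]$, with a common mean. Their densities are continuous, lie in $[1/2,2]$, and equal $1$ at both endpoints. For $x\in\{\pm1\}^r$ with average $\bar x$, put $q_x=G_{\bar x}^{-1}$ and expand*
$$q_x=\sum_{T\subseteq[r]}\hat q_T\,\chi_T(x),\qquad \chi_T(x)=\prod_{j\in T}x_j.$$
*Then $\gamma_r:=\|\hat q_{[r]}\|^2\ge2^{-24}r^{-2}$.*

### 4.4 Interpretation

If silo $j$ holds $G_{x_j}$, the pooled quantile function is $q_x$, and it has a nonzero parity component. We place $n\asymp\varepsilon^{-1/2}$ small copies of this cell in one group and $3n$ in another. Two silos each hold one summand of the shift that decides which copies are compared.

By Proposition 4.3, there is a shift for which every silo reveals only about $B^2/n$ on the relevant products. Corollary 4.2 then forces $B^2/n\gtrsim n^{1-1/d}$. The two propositions can be composed because Proposition 4.1 restricts information rather than message length. Appendix D gives the full reduction.

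## 5 Discussion and limitations

**Coordination.** The separation concerns fresh randomness that is independent of the data. A seed fixed in advance is part of the encoder, so the lower bounds for $B^*$ still apply. A fresh seed of $\sigma$ bits saves at most a factor $2^\sigma$, since silos could send a message for every seed and let the server choose one.

**Joint dependence.** The exponents in (2) are separately optimal. We do not prove that their product is optimal when $m$ and $1/\varepsilon$ grow together. For fixed $d\ge5$ and small $\varepsilon$, our bounds then differ by at most a factor $\varepsilon^{-1/(4d)}$, apart from logarithms.

**Theoretical scope.** The constants are not optimized, and the results do not identify the best protocol at practical tolerances. We treat the squared Wasserstein disparity with public weights. The upper bounds assume that silos know their local laws, so they do not include sampling error.

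**Conclusion.** In this model, the $O(1/k)$ quantile-sketch rate can be improved to slightly better than quadratic, and the linear cost in the number of groups can be made sublinear. Without coordination, the margin beyond quadratic vanishes as the number of silos grows. At high accuracy, so does the saving in the group exponent.

## Broader Impact Statement

These results concern message length. Short messages do not by themselves protect privacy, and an accurate estimate of one disparity does not establish that a scoring system is fair.

## References

E. Akbari, J. Liu, K. Hamm, and S. Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

Anonymous. Federated measurement of demographic disparities from quantile sketches. Manuscript under review, n.d.

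L. Babai and P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*, 1997.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

O. Fischer, R. Oshman, and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. *SIROCCO*, 2016.

D. Gavinsky. Entangled simultaneity versus classical interactivity in communication complexity. arXiv:1602.05059, 2016.

D. Gavinsky, T. Ito, and G. Wang. Shared randomness and quantum communication in the multi-party model. *CCC*, 2013.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

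K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

P. Montealegre, I. Rapaport, and J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.

C. Vauthier, Q. Mérigot, and A. Korba. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

## A Technical lemmas

We use the following standard facts.

**(A1) Biased signs.** A sign with mean $\beta$ has entropy deficit $\ln2-H$ between $\beta^2/2$ and $\beta^2$. Hence, if $V$ is a uniform sign vector and $\mathcal F_i\supseteq\sigma(M,V_{<i})$, the chain rule gives
$$I(V;M)\le\sum_i\mathbb E\big(\mathbb E[V_i\mid\mathcal F_i]\big)^2.$$

**(A2) Pinsker's inequality.** $D(P\|P')\ge2\,\mathrm{TV}(P,P')^2$. In particular, two signs with covariance $c$ have mutual information at least $c^2/2$.

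**(A3) Marton's inequality** (Marton, 1986). A law $\mu$ on $\{\pm1\}^n$ can be coupled with the uniform law $\mathsf U$ at expected Hamming distance at most $\sqrt{nD(\mu\|\mathsf U)/2}$.

**(A4) Efron–Stein inequality.** A function of $n$ independent variables that changes by at most $1/n$ in each variable has variance at most $1/n$.

**(A5) Gap-Hamming** (Chakrabarti & Regev, 2012). Two parties holding $k$-bit strings need $\Omega(k)$ bits to distinguish Hamming distance at most $k/2-\sqrt k$ from distance at least $k/2+\sqrt k$ with probability $2/3$. This holds with shared randomness.

## B Proofs for the federated protocol

### B.1 Proof of Proposition 3.1

For $\omega=(s,i)$ at level $k$, let
$$J_\omega=\big[F_s((i-1)/k)-K^{-2},\ F_s(i/k)\big].$$
This interval has length at most $2\kappa/k$. It contains $v_\omega$, $v_\omega^\pm$ and all values of $F_s$ on the cell. Within one group, the right endpoints are $1/(\kappa k)$-separated. Hence $J_\omega$ meets at most $4\kappa^2+1\le5\kappa^2$ intervals of any group.

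Let $k>1$. If $J_\omega\cap J_{\omega'}=\emptyset$, the maximum is linear on $J_\omega\times J_{\omega'}$. Since $v_\omega=(v^+_\omega+v^-_\omega)/2$, we get $\Psi_{\omega\omega'}=0$. Otherwise the bracket defining $\Psi_{\omega\omega'}$ is at most $2\kappa/k$ in absolute value. For $k=1$, each group has one cell and both bounds are immediate.

Similarly, replacing each $F_s$ by its unrounded level-$K$ means affects only pairs of cells whose intervals meet. For each $(s,t)$ there are at most $5\kappa^2K$ such pairs, and each changes $\Gamma$ by at most $\alpha_s\alpha_t\kappa K^{-3}$. Rounding adds at most $K^{-2}$. ∎

### B.2 Proof of Proposition 3.2

Put $\zeta_\omega=\xi_\omega/\rho_\omega-1$. These variables are centered and four-wise independent, with $\mathbb E\zeta_\omega^2=1/\rho_\omega-1\le k/(N_k\alpha_s)$. We have
$$\widehat\Delta_k-\Delta_k=\sum_\omega\zeta_\omega\Big(\Psi_{\omega\omega}+2\sum_{\omega'\ne\omega}\Psi_{\omega\omega'}\Big)+2\sum_{\omega<\omega'}\zeta_\omega\zeta_{\omega'}\Psi_{\omega\omega'},$$
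and the summands are orthogonal. By Proposition 3.1,
$$\operatorname{Var}\widehat\Delta_k\le C_\kappa\Big[\sum_sk\,\frac{k}{N_k\alpha_s}\,\frac{\alpha_s^2}{k^6}+\sum_{s,t}k\,\frac{k^2}{N_k^2\alpha_s\alpha_t}\,\frac{\alpha_s^2\alpha_t^2}{k^6}\Big]=C_\kappa\Big[\frac1{k^4N_k}+\frac1{k^3N_k^2}\Big].$$
For large $A$, the variances of the $L$ independent levels sum to at most $\varepsilon^2/40$. The sampling error is then at most $\varepsilon/2$ with probability at least $0.9$. Discretization and the second moment each contribute at most $\varepsilon/4$.

By concavity, the expected number of cells that a silo selects at level $k$ is at most $1+\min\{mk,(mk)^{1-1/d}N_k^{1/d}\}$. This gives (3) for the expected length. A silo sends a failure symbol if its message exceeds $10d$ times that bound, which adds at most $0.1$ to the total failure probability.

With a shared seed, all silos use the same selection, with probability $\min(1,N_k\alpha_s/k)$ rounded up. Taking $\rho_\omega$ to be this probability leaves the variance bound unchanged. ∎

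### B.3 Upper bounds in Theorems 2.2 and 2.3

**Fixed $m$.** Each level $k\le\varepsilon^{-2/5}$ contributes $O(\varepsilon^{-2/5})$ to the sum in (3). For larger $k$, the second term of $N_k$ dominates, and the contribution is
$$O\big(L\,k^{1-5/(2d)}\varepsilon^{-1/d}\big).$$
For $d\ge3$, this is largest at $k\asymp\varepsilon^{-1/2}$, where it is $O(L\varepsilon^{-\theta_d})$. For $d\le2$, it is $O(L\varepsilon^{-2/5})$. Summing over levels proves both upper bounds in Theorem 2.2.

**Growing $m$.** For $d\ge5$, both terms of $k^{d-1}N_k$ are nondecreasing in $k$. Evaluating at $K$ gives (2). For any $d$ and fixed $\varepsilon$, (3) is $O(m^{1-1/d})$.

**Saturation.** It remains to treat $r=\lceil\kappa\varepsilon^{-1/2}\rceil<d$. Let $P_a$ be the orthonormal Legendre polynomials on $[0,1]$, so that $-(u(1-u)P_a')'=a(a+1)P_a$. Integration by parts and Bessel's inequality give
$$\sum_aa(a+1)\langle\bar Q,P_a\rangle^2\le\int_0^1u(1-u)\bar Q'(u)^2\,du\le\kappa^2/6.$$
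Thus $\sum_{a<r}\langle\bar Q,P_a\rangle^2$ is within $\varepsilon/6$ of $\|\bar Q\|^2$.

Since $\int Q_s(u)u^{\ell-1}du=\ell^{-1}\int(1-F_s^\ell)$, this truncated sum is a polynomial, depending only on $d$ and $r$, in the finitely many numbers
$$\sum_s\alpha_s\int_0^1\prod_{e=1}^{\ell}\pi_{j_e|s}F_{j_e,s}(x)\,dx\in[0,1],\qquad \ell\le r,\quad j_1,\dots,j_\ell\in[d].$$
Each of these numbers involves at most $r$ silos.

Let every silo select group $s$ with probability $\min(1,N\alpha_s)^{1/r}$, rounded and implemented as in Section 3.2. For each selected group, it sends a $[0,1]$-valued step function within $1/N$ of its cdf. Inverse-probability weighting estimates each number with bias at most $r/N$ and variance at most $1/N$. A sufficiently large $N=N(d,\varepsilon,\kappa)$ therefore gives total error at most $\varepsilon$ with probability $0.9$. Each silo selects at most $1+N^{1/r}m^{1-1/r}$ groups on average, and we truncate as before. ∎

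### B.4 Proof of Proposition 3.3

The metric $H_2$ is a linear combination of the inner products $\langle F_{j,s},F_{j',t}\rangle$, with total absolute weight at most $2$. Expand the cdfs in the Haar basis. The $k$ coefficients at scale $1/k$ are each at most $\kappa k^{-3/2}$ in absolute value. Discard the levels $k\ge K$, and round the remaining coefficients toward zero to multiples of $K^{-3}$. This changes each inner product by $O_\kappa(K^{-2})$, which is at most $\varepsilon/4$ for a suitable $K\asymp\varepsilon^{-1/2}$.

Each silo sends its constant coefficients. It selects each Haar index at level $k$ with probability $\min(1,AL\varepsilon^{-1}k^{-5/2})$, implemented as before, and sends its $m$ coefficients there. For each inner product, the weighted estimate has level-$k$ variance at most $\kappa^4\varepsilon^2/(AL)^2$. Each level contains $O(L\varepsilon^{-2/5})$ selected indices on average. Chebyshev's inequality and truncation finish the proof. ∎

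## C Proofs for the information bounds

### C.1 Proof of Proposition 4.1

**The first $r-1$ players.** Give these players independent uniform rows $X_j$. For any $S\subseteq[n]$, independence of the coordinates gives
$$\sum_{i\notin S}I(X_{j,i};M_j\mid X_{j,S})\le I(X_j;M_j\mid X_{j,S})\le a.$$
Start from $S_0=\emptyset$. While more than $\eta n$ coordinates remain, we can therefore choose $i_t\notin S_{t-1}$ with
$$\sum_{j<r}I(X_{j,i_t};M_j\mid X_{j,S_{t-1}})\le\frac{(r-1)a}{\eta n},$$
and set $S_t=S_{t-1}\cup\{i_t\}$. The final set $S$ omits at most $\eta n$ coordinates.

Put $W=(M_1,\dots,M_{r-1})$, $Y=\prod_{j<r}X_{j,S}$, and $\beta_{j,t}=\mathbb E[X_{j,i_t}\mid M_j,X_{j,S_{t-1}}]$. The players are independent. Hence, given $W$ and their entries in $S_{t-1}$, the sign $Y_{i_t}$ has mean $\prod_{j<r}\beta_{j,t}$. By (A1) and the arithmetic–geometric mean inequality,
$$I(Y;W)\le\sum_t\prod_{j<r}\mathbb E\beta_{j,t}^2\le n\Big(\frac{2a}{\eta n}\Big)^{r-1}=:a'.$$

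**A set of good inputs.** Let $P'_y$ be the law of $W$ given $Y=y$. Let $P''_y$ be the law of $M_r$ when row $r$ equals $y$ on $S$ and is uniform elsewhere. Write $\bar P',\bar P''$ for their averages under the uniform law $\mathsf U$ on $\{\pm1\}^S$. By Markov's inequality,
$$\mathcal G=\{y:\ D(P'_y\|\bar P')\le4a',\ \ D(P''_y\|\bar P'')\le4a\}$$
has $\mathsf U(\mathcal G)\ge1/2$. For every input law supported on $\mathcal G$, the channels $P'$ and $P''$ have mutual information at most $4a'$ and $4a$, respectively.

**The last player.** Set $\lambda=a/(\eta^2n)$. Among laws on $\mathcal G$, choose $\mu$ minimizing
$$\Phi(\mu)=I(Y';M_r)+\lambda D(\mu\|\mathsf U),\qquad Y'\sim\mu,\quad M_r\sim P''_{Y'}.$$
Comparison with the uniform law on $\mathcal G$ gives
$$D(\mu\|\mathsf U)\le4\eta^2n+\ln2\le5\eta^2n. \tag{4}$$

Now let $E-Y'-M_r$ be any Markov chain with $E$ finite. Each conditional law of $Y'$ given $E$ is supported on $\mathcal G$, so its value of $\Phi$ is at least $\Phi(\mu)$. Averaging gives
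$$I(Y';M_r\mid E)+\lambda I(E;Y')\ge I(Y';M_r).$$
Since $I(Y';M_r)-I(Y';M_r\mid E)=I(E;M_r)$, it follows that
$$I(E;M_r)\le\lambda I(E;Y'). \tag{5}$$

**The perturbed matrix.** By (4) and (A3), some kernel maps $\mathsf U$ to $\mu$ while changing at most $2\eta n$ coordinates on average. Given $X^z$, put
$$u=\prod_{j<r}X^z_{j,S},\qquad u'=X^z_{r,S}=u\,z_S.$$
Both are uniform. Apply the kernel to each, with independent randomness, to obtain $Y,Y'\sim\mu$.

On $S$, multiply the first row of $X^z$ by $uY$ and replace the last row by $Y'$. Outside $S$, replace all entries by fresh uniform signs. The resulting matrix $\tilde X^z$ differs from $X^z$ in at most $5\eta n$ columns on average.

Given $(u,Y,Y')$, its first $r-1$ rows are uniform subject to having product $Y$ on $S$. Independently, its last row is uniform subject to equaling $Y'$ on $S$. Thus the messages have conditional law $P'_Y\otimes P''_{Y'}$, and $W-Y-Y'-M_r$ is a Markov chain.

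The marginal laws of $W$ and $M_r$ do not depend on $z$. Let $P_*$ be their product. By (5) and data processing,
$$D(P_z\|P_*)=I(W;M_r)\le\lambda I(W;Y')\le\lambda I(W;Y)\le4\lambda a'=\frac{2n}{\eta}\Big(\frac{2a}{\eta n}\Big)^r.\qquad∎$$

### C.2 Proof of Corollary 4.2

Take $\eta=g/480$ and $n_0=\eta^{-2}$. The columns of $X^z$ are independent, so Proposition 4.1 and (A4) give
$$\mathbb E\big|f(\tilde X^z)-\mathbb Ef(X^z)\big|\le6\eta.$$
This deviation is less than $g/4$ with probability at least $0.95$. On input $\tilde X^z$, the output is therefore at distance less than $g/2$ from $\mathbb Ef(X^z)$ with probability at least $0.55$.

The same holds for $z'$, and the two output intervals are disjoint. Hence $\mathrm{TV}(P_z,P_{z'})\ge0.1$. By (A2), one of the two laws has divergence at least $1/200$ from $P_*$. Proposition 4.1 now gives the claim. ∎

### C.3 Proof of Proposition 4.3

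Let $\mathcal F_{il}=\sigma(M,x_{<i},y_{<l})$. Given $\mathcal F_{il}$, let $a_{il}$ and $b_{il}$ be the means of $x_i$ and $y_l$, and let $c_{il}$ be their covariance. The vector $V^\tau_{<i}$ is $\mathcal F_{i,i+\tau}$-measurable, and each pair $(i,l)$ arises from at most one shift. By (A1),
$$\sum_\tau I(V^\tau;M)\le2\sum_{i,l}\mathbb Ec_{il}^2+2\sum_{i,l}\mathbb E[a_{il}^2b_{il}^2]. \tag{6}$$

**Covariances.** By (A2) and two applications of the chain rule,
$$\sum_{i,l}\mathbb Ec_{il}^2\le2\sum_{i,l}I(x_i;y_l\mid\mathcal F_{il})=2I(x;y\mid M)\le2H(M)\le2B.$$

**Products of means.** Put $a_i=\mathbb E[x_i\mid M,x_{<i},y]$ and $\Xi_i=\sum_lb_{il}^2$. Jensen's inequality gives $a_{il}^2\le\mathbb E[a_i^2\mid\mathcal F_{il}]$, and $b_{il}$ is $\mathcal F_{il}$-measurable. Together with (A1), this yields
$$\sum_l\mathbb E[a_{il}^2b_{il}^2]\le\mathbb E[a_i^2\Xi_i],\qquad \sum_i\mathbb Ea_i^2\le2I(x;M\mid y)\le2B. \tag{7}$$

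To control $\Xi_i$, consider the likelihood ratio
$$\Lambda=\prod_l(1+b_{il}y_l)=\frac{\mathbb P(y\mid M,x_{<i})}{2^{-3n}}=\frac{\mathbb P(M\mid y,x_{<i})}{\mathbb P(M\mid x_{<i})}.$$
It is positive almost surely. It is at most $1/\mathbb P(M\mid x_{<i})$, so $\mathbb E\Lambda\le2^B$. Moreover,
$$\mathbb E\big[(1+b_{il}y_l)^{-1/2}\mid\mathcal F_{il}\big]=\tfrac12\big(\sqrt{1+b_{il}}+\sqrt{1-b_{il}}\big)\le e^{-b_{il}^2/8}.$$
Iterating over $l$ gives $\mathbb E[\Lambda^{-1/2}e^{\Xi_i/8}]\le1$. By Hölder's inequality,
$$\mathbb Ee^{\Xi_i/12}\le\big(\mathbb E[\Lambda^{-1/2}e^{\Xi_i/8}]\big)^{2/3}(\mathbb E\Lambda)^{1/3}\le2^{B/3}\le e^{B/4}.$$

With $T=3B+12\ln n$, it follows that $\mathbb E(\Xi_i-T)_+\le12/n$. Since $|a_i|\le1$, (7) gives
$$\sum_{i,l}\mathbb E[a_{il}^2b_{il}^2]\le2BT+12.$$
The right side of (6) is therefore at most $4B+4BT+24\le40(B+\ln n)^2$. ∎

## D Proofs for the lower bounds

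### D.1 Proof of Proposition 4.4

Let $\vartheta=32\pi r$ and
$$\varphi(u)=u+\frac{1-\cos\vartheta u}{8\vartheta}.$$
This is an increasing bijection of $[0,1]$. Its derivative lies in $[7/8,9/8]$ and equals $1$ at both endpoints. Choose a $C^1$ function $w$ with
$$w(1-t)=-w(t),\qquad w(0)=w'(0)=0,\qquad |w'|\le1/6,\qquad w=1/64\ \text{ on }[1/8,3/8].$$
Such a function exists because each transition needs average slope only $1/8$ in absolute value.

Set $G_b=\varphi^{-1}+bw$. For $|b|\le2$, its density lies in $[8/9-1/3,\ 8/7+1/3]\subset[1/2,2]$ and equals $1$ at the endpoints. Its mean does not depend on $b$, since $\int w=0$.

For $u\in[3/16,5/16]$, the point $\varphi(u-\bar x/64)$ lies in $[1/8,3/8]$. Hence
$$q_x(u)=\varphi\Big(u-\frac{\bar x}{64}\Big)=u-\frac{\bar x}{64}+\frac{1-\chi_{[r]}(x)\cos(\vartheta u-\pi r/2)}{8\vartheta},$$
because flipping one sign changes $\vartheta\bar x/64$ by $\pi$. On this interval, therefore,
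$$\hat q_{[r]}(u)=-\frac{\cos(\vartheta u-\pi r/2)}{8\vartheta}.$$
The interval has length $1/8$ and contains $2r$ full periods. Thus $\gamma_r\ge1/(1024\vartheta^2)\ge2^{-24}r^{-2}$. ∎

**Notation for the reductions.** All weights below are uniform. For a mesh $h$, let $I_i=[(i-1)h,ih]$. Define a function $[b]_i$, vanishing outside $I_i$, by
$$[b]_i\big((i-1+t)h\big)=h\,(G_b(t)-t),\qquad t\in[0,1].$$
It is $C^1$ and affine in $b$. Adding it to a cdf with slope $1$ on $I_i$ inserts a scaled copy of $G_b$.

In D.2 and D.3, $\lfloor m/2\rfloor$ groups have local cdfs $F_j^{(1)}$ and the others have $F_j^{(2)}$. Write $Q^{(1)},Q^{(2)}$ for the pooled quantile functions. By (1), $U_2$ is a known multiple, at least $2/9$, of $\|Q^{(1)}-Q^{(2)}\|^2$.

### D.2 The exponent $1/2-1/(4d)$ in Theorem 2.2

Take a $B$-bit protocol of accuracy $\varepsilon$, where we may assume $B\ge1$. Use Proposition 4.4 with $r=d$, write $\gamma=\gamma_d$, and set
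$$n=\Big\lfloor\sqrt{\frac{\gamma}{9(16d)^3\varepsilon}}\Big\rfloor,\qquad h=\frac1{16dn},\qquad o=4dn.$$
Then $oh=1/4$, and $n$ is large when $\varepsilon\le\varepsilon_0(d)$.

**Score laws.** Fix a $C^1$ function $\psi$ with $\psi(0)=\psi(1)=0$, $\psi=1$ on $[1/4,3/4]$, and $|\psi'|\le8$. Let $t_1,t_2\in[n]$, let $t_j=0$ for $j>2$, and put $\tau=t_1+t_2$. Given $x_j\in\{\pm1\}^n$ and $y_j\in\{\pm1\}^{3n}$, silo $j$ holds
$$F_j^{(1)}=\mathrm{id}+\sum_{i\le n}[x_{j,i}]_{o+i},\qquad F_j^{(2)}=\mathrm{id}-dht_j\psi+\sum_{l\le3n}[y_{j,l}]_{o+l}.$$
The inserted cells lie where $\psi=1$, and $8dht_j\le1/2$. The input is therefore regular.

The second pooled cdf maps $I_{o+l}$ onto $I_{o+l-\tau}$. Write $x_{\cdot i}$ and $y_{\cdot l}$ for the columns of signs. In rescaled coordinates on $I_{o+l-\tau}$,
$$Q^{(2)}-Q^{(1)}=h\big(\tau+q_{y_{\cdot l}}-q_{x_{\cdot,l-\tau}}\big),$$
where the last function is replaced by the identity if $l-\tau\notin[n]$. Outside these $3n$ intervals, neither quantile function depends on the signs. All the functions $q_x$ have the same integral, so expanding the square gives
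$$\|Q^{(1)}-Q^{(2)}\|^2=C+h^3\Big[\sum_{i\le n}\|q_{x_{\cdot i}}-q_{y_{\cdot,i+\tau}}\|^2+\sum_{l-\tau\notin[n]}\|\mathrm{id}-q_{y_{\cdot l}}\|^2\Big], \tag{8}$$
where $C$ does not depend on the signs.

**Choice of shift.** Let $(x_j,y_j)$ be uniform, and put $V_j^\tau=(x_{j,i}y_{j,i+\tau})_{i\le n}$. The joint law of $(x_j,y_j,M_j)$ depends on $(t_1,t_2)$ only through $t_j$.

Choose $t_1,t_2$ independently and uniformly. Given $t_j$, each value of $\tau$ has probability at most $1/n$. By Proposition 4.3 and averaging, some pair $(t_1,t_2)$ satisfies
$$\sum_jI(V_j^\tau;M_j)\le a:=\frac{40d(B+\ln n)^2}{n}.$$
Fix this pair.

**Reduction.** Given $V\in\{\pm1\}^{d\times n}$, player $j$ privately draws a uniform $y_j$, sets $x_{j,i}=V_{j,i}y_{j,i+\tau}$, and sends the message of silo $j$. If row $V_j$ is uniform, then so is $(x_j,y_j)$. Hence the players reveal at most $a$.

Averaging over a uniform $y\in\{\pm1\}^d$, define
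$$f(V)=\frac1n\sum_i\mathbb E_y\|q_{yV_{\cdot i}}-q_y\|^2=\frac2n\sum_i\sum_T\|\hat q_T\|^2\big(1-\chi_T(V_{\cdot i})\big).$$
This function lies in $[0,1]$ and changes by at most $1/n$ per column. Its means under $X^{\mathbf 1}$ and $X^{-\mathbf 1}$ differ by $g=4\gamma$.

For fixed $V$, the bracket in (8) is a sum of $3n$ independent terms in $[0,1]$. Its mean is $nf(V)$ plus a known constant. By Chebyshev's inequality, it is within $n\gamma/2$ of its mean with probability at least $0.95$ when $n$ is large.

The audit error contributes at most $9\varepsilon/(2nh^3)\le\gamma/2$ to the resulting estimate of $f(V)$. The server therefore estimates $f(V)$ within $g/4$ with probability at least $2/3-0.05>0.6$. Corollary 4.2 gives
$$\frac{40d(B+\ln n)^2}{n}\ge c\,n^{1-1/d}.$$
For large $n$, this yields $B\ge c'_d\,n^{1-1/(2d)}\ge c_d\,\varepsilon^{-1/2+1/(4d)}$. ∎

### D.3 The exponent $2/5$ in Theorem 2.2

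Let $h=1/k$ and $x,y\in\{\pm1\}^k$. Set
$$F_1^{(1)}=\mathrm{id}+\sum_i[x_i]_i,\qquad F_2^{(2)}=\mathrm{id}+\sum_i[y_i]_i,$$
and let every other local cdf be $\mathrm{id}+\sum_i[0]_i$. Then
$$\|Q^{(1)}-Q^{(2)}\|^2=k^{-3}\,\|G_{1/d}^{-1}-G_{-1/d}^{-1}\|^2\;\#\{i:x_i\ne y_i\}.$$
For $k=\lfloor c_d\varepsilon^{-2/5}\rfloor$ with $c_d$ small, accuracy $\varepsilon$ solves Gap-Hamming. One party can simulate silo 1, and the other can simulate all remaining participants. By (A5), $B=\Omega(k)$, even with a shared seed. Together with D.2 and B.3, this proves Theorem 2.2. ∎

### D.4 The lower bound in Theorem 2.3

Let $r=r_-\ge2$, and set
$$k=2\Big\lfloor\frac{2^{-15}}{r\sqrt\varepsilon}\Big\rfloor\ge2,\qquad h=1/k,\qquad n=mk.$$
Each of $r$ players controls $\lfloor d/r\rfloor$ silos and holds one row of a sign matrix $X$, whose columns are indexed by $(s,i)\in[m]\times[k]$.

Put $\beta=d/(r\lfloor d/r\rfloor)\le2$. A silo of player $e$ holds, for group $s$, the cdf $\mathrm{id}+\sum_i[\beta X_{e,(s,i)}]_i$. Any remaining silo holds $\mathrm{id}+\sum_i[0]_i$. The input is regular, and the pooled parameter in each cell is the average of the corresponding column. Thus
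$$f(X):=\frac{U_2}{h^2}=\frac1{km^2}\sum_i\sum_{s<t}\|q_{X_{\cdot(s,i)}}-q_{X_{\cdot(t,i)}}\|^2.$$
Changing one column changes $f$ by at most $1/n$.

Let $x,x'$ be independent and uniform with parities $z,z'\in\{\pm1\}$. Then $\mathbb Eq_x=\hat q_\emptyset+z\hat q_{[r]}$. Hence, for constants $A_0,A_1$,
$$\mathbb E\|q_x-q_{x'}\|^2=A_0+A_1(z+z')-2\gamma_rzz'.$$
Take column parities $z_{s,i}=(-1)^i\sigma_s$, where $\sigma\in\{\pm1\}^m$ has average $\bar\sigma$. The linear terms cancel because $k$ is even, so
$$\mathbb Ef(X^z)=\text{const}-\gamma_r\bar\sigma^2.$$
Comparing $\bar\sigma=1$ with $|\bar\sigma|\le1/3$ gives a gap of at least $g=2^{-25}r^{-2}$.

The audit estimates $f$ within $\varepsilon k^2\le g/4$, and each player sends at most $dB$ bits. For $n\ge n_0(r)$, Corollary 4.2 gives
$$dB\ge c_r(mk)^{1-1/r}.$$
Since $k\ge2^{-15}/(r\sqrt\varepsilon)$ and $r\le d$, this is the claimed bound.

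For $n<n_0(r)$, it suffices to decrease $c_d$ and use $B\ge1$. At least one bit is needed because two of the inputs above have disparities differing by at least $gh^2\ge4\varepsilon$. ∎
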